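# A SHORT PROOF AND A CORRECTION OF AN EXISTENCE THEOREM FOR MIXED PARETO QUASI-OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of N. T. Q. Anh's existence theorem for mixed Pareto quasi-optimization problems, under its original hypotheses and with its inequalities read as Pareto domination. The proof uses one family of open sets and the Kakutani–Fan–Glicksberg theorem. An example shows that the theorem is false if the inequalities allow equality, and also if it is taken to assert efficiency for each of the two objectives separately. Our proof gives this stronger conclusion under one additional convexity condition, which the original argument uses without a valid derivation.

**Key Words.** *Mixed Pareto quasi-optimization, scalarization, diagonal convexity, open lower sections, partition of unity.*

## 1 Introduction

Let $X,Z,Y_1,Y_2$ be real Hausdorff locally convex spaces, and let $D\subseteq X$, $K\subseteq Z$. For $i=1,2$, let $C_i\subseteq Y_i$ be a closed convex pointed cone. As in [1], we assume throughout that some continuous linear functional $\xi_i$ is positive on $C_i\setminus\{0\}$, and we fix one. We write $a\succeq_C b$ for $a-b\in C$, and $a\succ_C b$ for Pareto domination, that is, $a-b\in C\setminus\{0\}$.

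The data are multivalued mappings with nonempty values
$$S:D\times K\to2^D,\quad T:D\times K\to 2^K,\quad P:D\to2^D,\quad Q:D\times D\to2^K,$$
and objectives $F_1:K\times K\times D\to Y_1$, $F_2:K\times D\times D\to Y_2$. The feasible set is
$$A=\{(x,y)\in D\times K: x\in S(x,y),\ y\in T(x,y)\}.$$

**Mixed Pareto quasi-optimization problem (MP).** Find $(\bar x,\bar y)\in A$ for which no triple $v\in T(\bar x,\bar y)\setminus\{\bar y\}$, $t\in P(\bar x)\setminus\{\bar x\}$, $w\in Q(\bar x,t)$ satisfies
$$F_1(\bar y,\bar y,\bar x)\succ_{C_1}F_1(\bar y,v,\bar x)\quad\text{and}\quad F_2(w,\bar x,\bar x)\succ_{C_2}F_2(w,\bar x,t).$$

A feasible point solves (MP) as soon as it has one of the following properties.

**(P1)** No $v\in T(\bar x,\bar y)$ satisfies $F_1(\bar y,\bar y,\bar x)\succ_{C_1}F_1(\bar y,v,\bar x)$.

**(P2)** No $t\in P(\bar x)$, $w\in Q(\bar x,t)$ satisfy $F_2(w,\bar x,\bar x)\succ_{C_2}F_2(w,\bar x,t)$.

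Anh's main result [1, Theorem 3.1] is an existence theorem for this problem. It needs two corrections. First, it is printed with $\succeq$ in place of $\succ$, and in that literal form it is false. Second, the introduction and the proof in [1] aim at (P1) and (P2) together, and the hypotheses do not imply this. Example 3.3 establishes both claims.

We prove that the unchanged hypotheses give (P1), and hence a solution of (MP). We obtain (P1) and (P2) together under condition $(*)$ below, an intermediate assertion on which the proof in [1] relies.

The proof in [1] reduces existence to an equilibrium lemma quoted from Sach and Tuan [8, Lemma 4.2]. We keep Anh's scalarization and auxiliary mappings $H$ and $M$, but use no such lemma. Instead we ask whether one explicit family of open sets covers $D\times K$, and each answer yields a solution of (MP) in a few lines. One elementary observation, Lemma 2.2, replaces the two limit computations with nets in [1].

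The ingredients are classical. Partitions of unity are used in this way by Browder [3] and by Yannelis and Prabhakar [10]. The complements of our open sets are of the kind used in Luc's intersection approach to variational relations [7]. The closedness of $H$ is a part of Berge's maximum theorem, which we reprove. For related mixed problems, see [2] and [9].

## 2 Preliminaries

Topological notions for subsets of $D$, $K$ and their products refer to the relative topology. A multivalued mapping $R$ has *open lower sections* if every set $R^{-1}(t)=\{e:t\in R(e)\}$ is open. It is *lower semicontinuous* if $\{e:R(e)\cap V\ne\emptyset\}$ is open for every open $V$. Recall that an upper semicontinuous mapping with closed values in a compact Hausdorff space has closed graph.

For single-valued mappings, the definitions of [1] read as follows.

**Definition 2.1** Let $C$ be a convex cone in a topological vector space $Y$, and let $F$ map a convex set into $Y$.

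1. $F$ is *$C$-continuous* if, for each point $a$ and each neighborhood $V$ of $0$, we have $F(a')\in F(a)+V+C$ for all $a'$ near $a$.
2. $F$ is *$C$-convex* if $\lambda F(a)+(1-\lambda)F(b)\succeq_C F(c)$ whenever $c=\lambda a+(1-\lambda)b$, $\lambda\in[0,1]$. It is *$C$-quasi-convex-like* if, for all such $a,b,c$, either $F(a)\succeq_C F(c)$ or $F(b)\succeq_C F(c)$.
3. For $\Phi:D\times D\to Y$ and a convex combination $x=\sum_j\alpha_jt_j$ in $D$, put $d_j=\Phi(x,t_j)-\Phi(x,x)$. Then $\Phi$ is *diagonally $C$-convex* in the second variable if always $\sum_j\alpha_jd_j\in C$. It is *diagonally $C$-quasi-convex-like* in that variable if always some $d_j\in C$.

Let $\xi$ be a continuous linear functional that is nonnegative on $C$. Taking $V=\{|\xi|<\varepsilon\}$ shows that $\xi\circ F$ is lower semicontinuous when $F$ is $C$-continuous, and upper semicontinuous when $F$ is $(-C)$-continuous. Either property in item 2 gives $\xi(F(c))\le\max\{\xi(F(a)),\xi(F(b))\}$, so it makes $\xi\circ F$ quasiconvex.

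**Lemma 2.2** *Let $E,W$ be topological spaces, let $R:E\to2^W$ be lower semicontinuous, and let $h:E\times W\to\mathbb R$ be upper semicontinuous. Then $\{e: h(e,w)<0\text{ for some }w\in R(e)\}$ is open.*

**Proof.** If $w\in R(e)$ and $h(e,w)<0$, then $h<0$ on an open box $U\times V$ containing $(e,w)$. The open neighborhood $\{e'\in U:R(e')\cap V\neq\emptyset\}$ of $e$ lies in the given set. □

The only fixed point result we use is the following.

**Theorem 2.3** (Kakutani–Fan–Glicksberg [5, 6]) *Let $E$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $E\to2^E$ with closed graph and nonempty convex values has a fixed point.*

## 3 Existence of solutions

Put
$$g(w,x,t)=\langle\xi_2,F_2(w,x,t)-F_2(w,x,x)\rangle,$$
$$M(x)=\{t\in P(x): g(w,x,t)<0\text{ for some }w\in Q(x,t)\}.$$
Conditions (i)–(v) below are those of [1, Theorem 3.1].

**Theorem 3.1** *Suppose that:*

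*(i) $D$ and $K$ are nonempty, compact and convex;*

*(ii) $S$ has nonempty convex values and open lower sections, $T$ is continuous with nonempty closed convex values, and $A$ is closed;*

*(iii) $P$ has open lower sections, $P(x)\subseteq S(x,y)$ whenever $(x,y)\in A$, and each $Q(\cdot,t)$ is lower semicontinuous with compact values;*

*(iv) $F_1$ is both $C_1$- and $(-C_1)$-continuous, each $F_2(\cdot,\cdot,t)$ is $(-C_2)$-continuous, and $(w,x)\mapsto F_2(w,x,x)$ is $C_2$-continuous;*

*(v) each $F_1(y,\cdot,x)$ is $C_1$-convex or $C_1$-quasi-convex-like, and each $F_2(w,\cdot,\cdot)$ is diagonally $C_2$-convex or diagonally $C_2$-quasi-convex-like in the second variable.*

*Then some $(\bar x,\bar y)\in A$ satisfies (P1), and therefore solves (MP). If moreover*
$$x\notin\operatorname{co}M(x)\quad\text{for all }x\in D,\tag{$*$}$$
*then some $(\bar x,\bar y)\in A$ satisfies both (P1) and (P2).*

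**Proof.** Write $z=(x,y)$ for points of $E=D\times K$. The function $f(z,v)=\langle\xi_1,F_1(y,v,x)\rangle$ is continuous by (iv) and quasiconvex in $v$ by (v). So the set $H(z)$ of minimizers of $f(z,\cdot)$ on $T(z)$ is nonempty and convex. The graph of $H$ is the closed graph of $T$ minus the set
$$\{(z,v): f(z,u)-f(z,v)<0\text{ for some }u\in T(z)\},$$
which is open by Lemma 2.2. Hence $H$ has closed graph, and $B=\{z\in A:y\in H(z)\}$ is closed.

Each $g(\cdot,\cdot,t)$ is upper semicontinuous by (iv), so $M^{-1}(t)$ is open by (iii) and Lemma 2.2. For $t\in D$, put
$$G_t=\{z\in B:t\notin M(x)\},\qquad U_t=S^{-1}(t)\setminus G_t .$$
Then $G_t$ is closed and $U_t$ is open.

*Case 1: some $\bar z\in E$ lies in no $U_t$.* Then $\bar z\in G_t$ for every $t$ in the nonempty set $S(\bar z)$. Thus $\bar z\in B$ and $S(\bar z)\cap M(\bar x)=\emptyset$. Since $M(\bar x)\subseteq P(\bar x)\subseteq S(\bar z)$, we get $M(\bar x)=\emptyset$.

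*Case 2: the sets $U_t$ cover $E$.* Take a finite subcover $U_{t_1},\dots,U_{t_n}$ and a continuous partition of unity $\beta_1,\dots,\beta_n$ subordinate to it. By Theorem 2.3, the mapping
$$z\longmapsto\Big\{\sum_j\beta_j(z)t_j\Big\}\times H(z)$$
has a fixed point $\bar z$. For each $j$ with $\beta_j(\bar z)>0$, we have $t_j\in S(\bar z)$ and $\bar z\notin G_{t_j}$. As $\bar x$ is a convex combination of these $t_j$, the first relation gives $\bar x\in S(\bar z)$, so $\bar z\in B$. The second then gives $t_j\in M(\bar x)$, so $\bar x\in\operatorname{co}M(\bar x)$.

In both cases $\bar z\in B$, which implies (P1) because $\xi_1$ is positive on $C_1\setminus\{0\}$. Under $(*)$ only Case 1 can occur, and $M(\bar x)=\emptyset$ implies (P2) because $\xi_2$ is positive on $C_2\setminus\{0\}$. □

**Remark 3.2** The following form of diagonal convexity implies $(*)$ and does not involve $\xi_2$. For diagonal conditions depending on $Q$, compare [4].

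*(v′) For every convex combination $x=\sum_j\alpha_jt_j$ in $D$ and all $w_j\in Q(x,t_j)$, the vectors $d_j=F_2(w_j,x,t_j)-F_2(w_j,x,x)$ satisfy $\sum_j\alpha_jd_j\in C_2$, or $d_j\in C_2$ for some $j$.*

Indeed, if all $t_j$ lie in $M(x)$, we can choose the $w_j$ so that $\langle\xi_2,d_j\rangle<0$ for all $j$. This excludes both alternatives.

Condition (v) already gives (v′), and hence both (P1) and (P2), in each of these situations:

- $F_2$ does not depend on its first argument;
- $Q(x,t)$ is a single point depending only on $x$;
- the quasi-convex-like alternative for $F_2$ holds with an index $j$ independent of $w$, which is how the proof in [1] uses it.

In general, (v) concerns one $w$ at a time, whereas the points $w_j$ may differ. This is why inequality (3.5) of [1] does not give the contradiction claimed there.

**Example 3.3** Let $D=[0,1]$, $K=[-1,1]$, $Y_i=\mathbb R$, $C_i=[0,\infty)$, and
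$$S\equiv D,\quad P\equiv D,\quad T\equiv K,\quad Q(x,t)=\{x-t\},\quad F_1\equiv0,\quad F_2(w,x,t)=wt.$$
The mappings $S,P,T,F_1$ are constant, $Q$ and $F_2$ are continuous, and $F_2$ is linear in $t$. So (i)–(v) hold. However, for every $x$, every $t\neq x$ and $w\in Q(x,t)$,
$$F_2(w,x,x)-F_2(w,x,t)=(x-t)^2>0.$$
Thus (P2) fails at every point, and $(*)$ cannot be omitted from the second assertion of Theorem 3.1. Also $F_1(y,y,x)\succeq_{C_1}F_1(y,v,x)$ for every $v\ne y$. So the conclusion printed in [1], with $\succeq$ in place of $\succ$, fails at every point too.

**Remark 3.4** The literal conclusion of [1] does follow from (i)–(v) if each $F_1(y,\cdot,x)$ is injective. In that case $v\neq\bar y$ and $F_1(\bar y,\bar y,\bar x)\succeq_{C_1}F_1(\bar y,v,\bar x)$ would contradict (P1).

## 4 Applications

### 4.1 A system of two Pareto quasi-optimization problems

If the parameter of $F_2$ is $\bar y$ itself, both objectives can be made efficient without $(*)$.

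**Corollary 4.1** *Under (i)–(v), some $(\bar x,\bar y)\in A$ satisfies (P1) and admits no $t\in S(\bar x,\bar y)$ with $F_2(\bar y,\bar x,\bar x)\succ_{C_2}F_2(\bar y,\bar x,t)$.*

**Proof.** Repeat the proof of Theorem 3.1 with the closed sets $G_t=\{z\in B:g(y,x,t)\ge0\}$. Case 2 would express $\bar x$ as a convex combination of points $t_j$ with $g(\bar y,\bar x,t_j)<0$, contrary to (v) for $w=\bar y$. So Case 1 occurs. It gives $\bar z\in B$ with $g(\bar y,\bar x,t)\ge0$ for all $t\in S(\bar z)$. □

### 4.2 Mixed Pareto quasi-equilibrium problems

**Corollary 4.2** *Assume (i)–(v) and $(*)$. Suppose also that $F_1(y,y,x)\in C_1$ and $F_2(y,x,x)\in C_2$ for all $(x,y)\in D\times K$. Then some $(\bar x,\bar y)\in A$ satisfies*
$$F_1(\bar y,v,\bar x)\notin-C_1\setminus\{0\}\quad\text{for all }v\in T(\bar x,\bar y),$$
$$F_2(w,\bar x,t)\notin-C_2\setminus\{0\}\quad\text{for all }t\in P(\bar x),\ w\in Q(\bar x,t).$$

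**Proof.** For a pointed convex cone $C$, the relations $a\in C$ and $b\in-C\setminus\{0\}$ imply $a\succ_Cb$. Hence a point satisfying (P1) and (P2) has the stated properties. □

## References

[1] Anh, N. T. Q., *On the existence of solutions to mixed Pareto quasi-optimization problems.* Thai Nguyen University.

[2] Balaj, M. and Luc, D. T., *On mixed variational relation problems.* Comput. Math. Appl., 60, 2010, 2712–2722.

[3] Browder, F. E., *The fixed point theory of multi-valued mappings in topological vector spaces.* Math. Ann., 177, 1968, 283–301.

[4] Duong, T. T. T. and Tan, N. X., *On the existence of solutions to generalized quasi-equilibrium problems of type II and related problems.* Acta Math. Vietnam., 36, 2011, 231–248.

[5] Fan, K., *Fixed-point and minimax theorems in locally convex topological linear spaces.* Proc. Nat. Acad. Sci. U.S.A., 38, 1952, 121–126.

[6] Glicksberg, I. L., *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.* Proc. Amer. Math. Soc., 3, 1952, 170–174.

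[7] Luc, D. T., *An abstract problem in variational analysis.* J. Optim. Theory Appl., 138, 2008, 65–76.

[8] Sach, P. H. and Tuan, L. A., *Existence results for set-valued vector quasiequilibrium problems.* J. Optim. Theory Appl., 133, 2007, 229–240. (Cited as quoted in [1].)

[9] Tan, N. X., Hoa, N. Q. and Minh, N. B., *Quasi-equilibrium problems and fixed point theorems of the sum of l.s.c. and u.s.c. mappings.* Minimax Theory Appl., 3, 2018, 57–72.

[10] Yannelis, N. C. and Prabhakar, N. D., *Existence of maximal elements and equilibria in linear topological spaces.* J. Math. Econom., 12, 1983, 233–245.
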